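\documentclass{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\Q}{{\mathbb Q}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\ve}{\boldsymbol}
\newcommand{\C}{{\mathcal C}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\gap}{\mathrm{Gap}}

\begin{document}

\title{Distances to Lattice Points in Polyhedra with Any Number of Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We extend the optimal bound of Aliev, Henk and Oertel for the $\ell_\infty$-distance between a vertex of a knapsack polyhedron and its feasible lattice points to systems of $m$ equations. The distance is at most $\Delta-1$, where $\Delta$ is the largest absolute $m\times m$ subdeterminant, unless the system implies an equation whose integer coefficients are all bounded by a fixed polynomial in $m$. In particular, the bound holds for almost all matrices, simultaneously for all right-hand sides. Under a slightly stronger assumption it holds for optimal integer solutions. For arbitrary matrices with large entries, we show that the optimal leading constants in the $\ell_\infty$- and $\ell_1$-distance bounds are Hadamard's maximal determinants.
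\end{abstract}

\section{Introduction}

For a matrix $A$ with
\begin{equation}\label{rank}
A\in\Z^{m\times n},\qquad \mathrm{rank}(A)=m,\qquad 1\le m<n\,,
\end{equation}
and a vector ${\ve b}\in\Z^m$, consider the polyhedron
\[
P(A,{\ve b})=\{{\ve x}\in\R^n_{\ge0}: A{\ve x}={\ve b}\}\,.
\]
If $P(A,{\ve b})$ contains integer points, its {\em vertex distance} is
\[
d(A,{\ve b})=\max_{\ve v}\ \min_{{\ve z}\in P(A,{\ve b})\cap\Z^n}\|{\ve v}-{\ve z}\|_\infty\,,
\]
where ${\ve v}$ runs over the vertices of $P(A,{\ve b})$. Otherwise $d(A,{\ve b})=-\infty$.

Let $\Delta_r(A)$ be the largest absolute value of an $r\times r$ subdeterminant of $A$, with $\Delta_0(A)=1$. We write $\Delta=\Delta(A)=\Delta_m(A)$ and $\|A\|_\infty=\Delta_1(A)$. For knapsack polyhedra, that is for $m=1$, Aliev, Henk and Oertel \cite{AHO} proved the optimal bound $d(A,{\ve b})\le\Delta-1$. We will extend it to every $m$ in terms of the parameter
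\[
w(A)=\min\{\|{\ve y}\|_\infty: {\ve y}\in\Z^n\setminus\{{\ve 0}\}\ \mbox{lies in the row space of }A\}\,.
\]

\begin{theorem}\label{main}
\begin{itemize}
\item[(i)] Let $A$ satisfy (\ref{rank}) and
\begin{equation}\label{wide}
w(A)\ge(10^4m)^{100}\,.
\end{equation}
Then for every ${\ve b}\in\Z^m$
\begin{equation}\label{bound}
d(A,{\ve b})\le\Delta(A)-1\,.
\end{equation}
\item[(ii)] For all $n>m\ge1$ and every integer $k\ge(10^4m)^{100}$, equality holds in (\ref{bound}) for some $A\in\Z^{m\times n}$ of rank $m$ with $w(A)=k$ and some ${\ve b}\in\Z^m$.
\end{itemize}
\end{theorem}

The threshold in (\ref{wide}) does not depend on $n$, $\Delta$ or ${\ve b}$. We have not tried to optimise its constants.

The closest earlier result is due to Kuhlmann and Xu \cite{KX}, who recently proved the bound $\Delta-1$ for all matrices with $m\le2$, even for optimal integer solutions. For $m\ge3$ it was known for $\Delta\le2$ (see \cite{CKPW}) and, by computer enumeration, for polytopes with $m=\Delta=3$ \cite{KRX}. It also follows from the work of Gomory \cite{Gomory} for vertices whose basic coordinates are all large. The general bounds are weaker. The theorem of Cook et al.\ \cite{Cook} gives $(n-m)\Delta$, and Celaya et al.\ \cite{CKPW} reduced this by a factor of about $4/9$. The method of Eisenbrand and Weismantel \cite{EW} gives $m(2m+1)^m\Delta$, and Lee et al.\ \cite{LPSX} used sparsity to obtain a factor polynomial in $m$ and $\log\Delta$. Aliev et al.\ \cite{AAJO} bounded the Euclidean distance by $\sqrt{\det(AA^T)}-1$. We do not decide whether (\ref{bound}) holds for $m\ge3$ without the assumption (\ref{wide}).

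Theorem \ref{main} follows from a statement that applies to all norms. Let $A_J$ denote the submatrix of $A$ with columns indexed by $J$. For $J=\{j_0<\dots<j_m\}$ put
\[
{\ve g}_J=\sum_{k=0}^m(-1)^k\det(A_{J\setminus\{j_k\}})\,{\ve e}_{j_k}\in\ker A\,,
\]
where ${\ve e}_j$ are the standard basis vectors. The nonzero vectors $\pm{\ve g}_J$ are the {\em (normalised) generators} of $A$, cf.\ \cite{HKW,KX}. We denote their convex hull by $\C(A)$. For ${\ve c}\in\Q^n$ we will also consider the integer program
\begin{equation}\label{IP}
\min\{{\ve c}^T{\ve x}:{\ve x}\in P(A,{\ve b})\cap\Z^n\}\,.
\end{equation}

\begin{theorem}\label{hull}
Let $A$ satisfy (\ref{rank}), let $P(A,{\ve b})\cap\Z^n\ne\emptyset$ and let ${\ve v}$ be a vertex of $P(A,{\ve b})$.
\begin{itemize}
\item[(i)] If (\ref{wide}) holds, then there is ${\ve z}\in P(A,{\ve b})\cap\Z^n$ with
\begin{equation}\label{inclusion}
{\ve z}-{\ve v}\in\Big(1-\frac1\Delta\Big)\C(A)\,.
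\end{equation}
\item[(ii)] If $w(A)\ge(400(m+\log_2\Delta))^{100}$ and ${\ve v}$ minimises ${\ve c}^T{\ve x}$ over $P(A,{\ve b})$, then (\ref{inclusion}) holds for an optimal solution ${\ve z}$ of (\ref{IP}).
\end{itemize}
\end{theorem}

The form of (\ref{inclusion}) is taken from Kuhlmann and Xu \cite{KX}, who proved it for $m=1$ and for a relaxation of the problem with $m=2$. Their result builds on Sissokho's theorem on Hilbert bases \cite{Sissokho}.

What can be said about an arbitrary matrix? Eisenbrand and Weismantel \cite{EW} bounded the $\ell_1$-distance by $m(2m\|A\|_\infty+1)^m$, and the tightness of this bound was left as an open question in \cite{AHO}. Lower bounds of the form $\|A\|_\infty^{\Omega(m)}$ were given in \cite{BJL}. The next theorem determines the leading constant for every $m$. Let $h_k\le k^{k/2}$ be the largest determinant of a $k\times k$ matrix with entries $\pm1$.

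\begin{theorem}\label{entries}
Let $A$ satisfy (\ref{rank}) and let $P(A,{\ve b})\cap\Z^n\ne\emptyset$.
\begin{itemize}
\item[(i)] We have $d(A,{\ve b})\le\max\{\Delta_m(A)-1,\ (10^4m)^{102}\Delta_{m-1}(A)\}$.
\item[(ii)] Let $\|A\|_\infty\le H$, where $H\ge(10^4m)^{101}$. Then for every vertex ${\ve v}$ of $P(A,{\ve b})$ there is ${\ve z}\in P(A,{\ve b})\cap\Z^n$ with
\[
\|{\ve v}-{\ve z}\|_\infty\le h_mH^m-1\qquad\mbox{and}\qquad\|{\ve v}-{\ve z}\|_1\le h_{m+1}H^m\,.
\]
\item[(iii)] For fixed $m$ and $H\to\infty$, each bound in (ii) is attained up to an additive term $O(H^{m-1})$ by suitable $A$, ${\ve b}$ and ${\ve v}$.
\end{itemize}
\end{theorem}

The matrices excluded by (\ref{wide}) are rare. For an integer $H\ge1$, let $E(H)$ be the number of matrices $A$ satisfying (\ref{rank}) and $\|A\|_\infty\le H$ for which (\ref{bound}) fails for at least one ${\ve b}$.

\begin{corollary}\label{typical}
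For fixed $m<n$ we have $E(H)/(2H+1)^{mn}=O(H^{m-n})$.
\end{corollary}

Finally, let $\gap({\ve c},A)$ be the {\em integer programming gap} of Ho\c{s}ten and Sturmfels \cite{HS}. This is the largest difference between the optimal values of (\ref{IP}) and of its linear relaxation, over all ${\ve b}$ for which (\ref{IP}) has an optimal solution. We assume that such ${\ve b}$ exist.

\begin{corollary}\label{gap}
Let $A$ satisfy (\ref{rank}) and (\ref{wide}), and let ${\ve c}\in\Q^n$. Then
\[
\gap({\ve c},A)\le\Big(1-\frac1\Delta\Big)\max_J|{\ve c}^T{\ve g}_J|\le(\Delta-1)\|{\ve c}\|_1\,.
\]
For all $n>m$, equality holds throughout for some such $A$ and some ${\ve c}\ne{\ve0}$.
\end{corollary}

The proof of Theorem \ref{hull} has two parts. If (\ref{inclusion}) fails, a linear form $\tau$ separates ${\ve z}-{\ve v}$ from $(1-1/\Delta)\C(A)$. Covering arguments then show that $\tau$ is close to a form $f$ with integer coefficients. This part is similar in spirit to the structure theorem for long zero-sum free sequences \cite{SC}, which we do not use. In the second part we optimise $\tau$ on level sets of $f$ and show that the optimal bases are unimodular. This produces a lattice point that contradicts the choice of ${\ve z}$.

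\section{Generators and integer slices}\label{tools}

The columns of $A$ will be denoted by ${\ve a}_1,\dots,{\ve a}_n$. For $F\subset\{1,\dots,n\}$, let $\Gamma_F$ be the lattice generated by the ${\ve a}_j$ with $j\in F$, and put
\[
L_F=\{{\ve x}\in\ker A:\supp({\ve x})\subset F\},\qquad\Lambda_F=L_F\cap\Z^n\,.
\]
Inequalities between vectors and rounding are understood componentwise.

If ${\ve g}_J\ne{\ve0}$, then ${\ve g}_J$ spans $L_J$ and $\gcd({\ve g}_J)$ is the index of $\Gamma_J$ in $\Z^m$. For a linear form $f$, regarded as a row vector, Laplace expansion gives
\begin{equation}\label{laplace}
|f({\ve g}_J)|=\left|\det\begin{pmatrix}A_J\\ f_J\end{pmatrix}\right|\,.
\end{equation}
Let $|\det A_B|=\Delta$. Every ${\ve x}\in\ker A$ equals $\sum_{j\notin B}\pm x_j{\ve g}_{B\cup\{j\}}/\Delta$ with suitable signs, so that
\begin{equation}\label{l1}
{\ve x}\in\frac{\|{\ve x}\|_1}{\Delta}\,\C(A)\,.
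\end{equation}
The rows of $\Delta A_B^{-1}A$ show that $w(A)\le\Delta$. Further, every extreme ray of the cone $L_F\cap\R^n_{\ge0}$ contains a generator. By Carath\'eodory's theorem, every point of this cone has a {\em decomposition} $\sum_k\lambda_k{\ve g}_k$ with at most $|F|$ terms, where $\lambda_k>0$ and the ${\ve g}_k$ are nonnegative generators.

Call a linear form $\tau$ on $\R^n$ {\em admissible} if $|\tau({\ve g})|\le1$ for all generators ${\ve g}$.

\begin{lemma}\label{slice}
Let $Q=\{{\ve x}\in\ker A:{\ve l}\le{\ve x}\le{\ve l}'\}$ with ${\ve l},{\ve l}'\in\Z^n$. Let $\tau$ be admissible, let $f$ be a linear form with integer coefficients, and let $k\in\Z$ be such that $Q_k=\{{\ve x}\in Q:f({\ve x})=k\}$ is not empty. Suppose that some ${\ve y}\in Q$ satisfies $f({\ve y})<k$ and
\[
\tau({\ve x}-{\ve y})>\tfrac12f({\ve x}-{\ve y})\quad\mbox{for all }{\ve x}\in Q_k\,.
\]
Then the minimum of $\tau$ on $Q_k$ is attained at an integer point.
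\end{lemma}

\begin{proof}
As $f$ is not constant on $Q$, the system $A{\ve x}={\ve0}$, $f({\ve x})=k$ has rank $m+1$. The linear program $\min\{\tau({\ve x}):{\ve x}\in Q_k\}$ therefore has an optimal basis $J$ with $|J|=m+1$. The corresponding optimal solution ${\ve x}$ has $x_j\in\{l_j,l'_j\}$ for $j\notin J$. Moreover, there are multipliers ${\ve\zeta}\in\R^m$, $\xi\in\R$ such that the reduced cost form $\bar\tau=\tau-{\ve\zeta}^TA-\xi f$ has zero coefficients on $J$ and is minimised on the box $[{\ve l},{\ve l}']$ at ${\ve x}$.

From $\bar\tau({\ve x}-{\ve y})\le0$ we get $\tau({\ve x}-{\ve y})\le\xi f({\ve x}-{\ve y})$, and hence $\xi>1/2$. From $\bar\tau({\ve g}_J)=0$ we get $\xi|f({\ve g}_J)|=|\tau({\ve g}_J)|\le1$. Thus $|f({\ve g}_J)|<2$. By (\ref{laplace}) the basis matrix is unimodular, so ${\ve x}\in\Z^n$.
\qed
\end{proof}

Vaaler \cite{Vaaler} proved that every $k$-dimensional central section of the cube $(-1,1)^l$ has volume at least $2^k$. A linear change of variables turns this into the following statement.

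\begin{lemma}\label{box}
Let $G\in\R^{r\times l}$ have rank $r<l$ and let $D$ be a diagonal $l\times l$ matrix with positive diagonal entries. Then
\[
\vol_{l-r}\big(\ker G\cap D(-1,1)^l\big)\ge2^{l-r}\det D\,\sqrt{\frac{\det(GG^T)}{\det(GD^2G^T)}}\,.
\]
\end{lemma}

The last lemma of this section is well known.

\begin{lemma}\label{zerosum}
A sequence of $N$ elements of an abelian group of order $N$ has a nonempty subsequence with sum zero. If the whole sequence is the only such subsequence, then all terms are equal and generate the group.
\end{lemma}

\begin{proof}
Two of the $N+1$ partial sums coincide, which gives the first claim. Under the additional assumption, the partial sums of lengths $0,\dots,N-1$ run through the group, for every ordering of the terms. Exchanging two adjacent terms affects only one of these sums, so the two terms are equal.
\qed
\end{proof}

\section{Proof of Theorem \ref{hull}}

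The main step is the following result.

\begin{proposition}\label{core}
Let $A$ satisfy (\ref{rank}), let $s$ be a positive integer, and let ${\ve u}\in\ker A\cap\R^n_{\ge0}$ have at most $s$ nonzero entries. Suppose that ${\ve0}$ is the only integer point of
\[
K=\{{\ve x}\in\ker A:{\ve0}\le{\ve x}\le\lceil{\ve u}\rceil\}\,.
\]
Then ${\ve u}\in s\,\C(A)$. If $w(A)\ge(100s)^{100}$, then ${\ve u}\in(1-1/\Delta)\C(A)$.
\end{proposition}

By a {\em piece} we mean a vector $\lambda{\ve g}\le{\ve u}$, where $\lambda>0$ and ${\ve g}$ is a nonnegative generator. Since ${\ve g}/\gcd({\ve g})\notin K$, every piece satisfies
\begin{equation}\label{lambda}
\lambda\gcd({\ve g})<1\,.
\end{equation}
Decomposing ${\ve u}$, we obtain the first claim. This is the argument of \cite{Cook}.

For the second claim put $M=100s$, $w=w(A)\ge M^{100}$ and $S=\supp({\ve u})$. Suppose that the claim is false. Then there is an admissible form $\tau$ with
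\begin{equation}\label{tau}
\tau({\ve u})>1-\frac1\Delta\ge1-M^{-100}\,.
\end{equation}
These assumptions remain in force in Lemmas \ref{large}--\ref{case2}.

The {\em weight} of a piece $\lambda{\ve g}$ is $\lambda\tau({\ve g})$. If the weight is positive, it is a lower bound for both $\lambda$ and $\tau({\ve g})$.

Let ${\ve g}=\pm{\ve g}_J$ with $\tau({\ve g})>0$. By (\ref{laplace}), for $1\le j\le n$ there is a unique vector ${\ve p}_j={\ve p}_j({\ve g})$ supported on $J$ with $A{\ve p}_j={\ve a}_j$ and $\tau({\ve p}_j)=\tau({\ve e}_j)$. We denote its entries by $p_{ji}$ and set ${\ve r}_j={\ve r}_j({\ve g})={\ve e}_j-{\ve p}_j$. By Cramer's rule,
\begin{equation}\label{cramer}
{\ve r}_j\in\ker A,\qquad\tau({\ve r}_j)=0,\qquad\|{\ve p}_j\|_\infty,\ \|{\ve r}_j\|_\infty\le1/\tau({\ve g})\,.
\end{equation}

\begin{lemma}\label{large}
Let $\lambda{\ve g}$, with ${\ve g}=\pm{\ve g}_J$, be a piece of weight $\mu\ge1/w$. Then $\supp({\ve g})=J$, and $u_i\ge\mu w/2$ for all but at most one $i\in J$.
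\end{lemma}

\begin{proof}
Suppose that $g_i=0$ for some $i\in J$. Then some primitive ${\ve y}\in\Z^m$ is orthogonal to the columns of $A_{J\setminus\{i\}}$. We have ${\ve y}^T{\ve a}_j=p_{ji}\,{\ve y}^T{\ve a}_i$ for all $j$, so that $w\le|{\ve y}^T{\ve a}_i|/\tau({\ve g})$. Completing ${\ve y}^T$ to a unimodular matrix, we see that ${\ve y}^T{\ve a}_i$ divides all maximal subdeterminants of $A_J$. Hence $\lambda\gcd({\ve g})\ge\mu w\ge1$, contrary to (\ref{lambda}).

For distinct $i,i'\in J$, consider the linear form $\ell({\ve a})=\det(A_{J\setminus\{i,i'\}},{\ve a})$. The numbers $\ell({\ve a}_j)=\pm p_{ji}g_{i'}\pm p_{ji'}g_i$ are the entries of a nonzero integer vector in the row space of $A$. Therefore $w\le(g_i+g_{i'})/\tau({\ve g})$, and so $u_i+u_{i'}\ge\mu w$.
\qed
\end{proof}

Call a piece $\lambda{\ve g}$ with support $J$ {\em good} if
\begin{itemize}
\item[(a)] its weight is at least $1/(2s)$, $\gcd({\ve g})=1$ and $\tau({\ve g})\ge2/3$;
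\item[(b)] for each $j\in S\setminus J$ there is $\beta_j\in\R$ with $|\beta_j|\le5M^{-2}$ and ${\ve r}_j({\ve g})-\beta_j{\ve g}\in\Z^n$.
\end{itemize}

\begin{lemma}\label{nogood}
There is no good piece.
\end{lemma}

\begin{proof}
Let $\lambda{\ve g}$ be good. As ${\ve g}$ is primitive, ${\ve g}$ and the vectors ${\ve r}_j-\beta_j{\ve g}$, $j\in S\setminus J$, form a basis of $\Lambda_S$. This basis extends to a basis of $\Z^n$. Hence there is a linear form $f$ with integer coefficients such that $f({\ve g})=1$ and $f({\ve r}_j-\beta_j{\ve g})=0$ for $j\in S\setminus J$. For ${\ve x}\in L_S$ we then have
\[
\tau({\ve x})=\tau({\ve g})\Big(f({\ve x})-\sum_{j\in S\setminus J}\beta_jx_j\Big)\,.
\]
Since $\sum_j|\beta_j|\le\lambda/5$ and $\frac23\cdot\frac45>\frac12$, it follows that
\begin{equation}\label{slope}
\tau({\ve x})>\tfrac12f({\ve x})\quad\mbox{if }{\ve x}\in L_S,\ f({\ve x})\ge\lambda\mbox{ and }|x_j|\le1\mbox{ for all }j\notin J\,.
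\end{equation}

First, let $Q=\{{\ve x}\in K:x_j\le1\mbox{ for }j\notin J\}$. By (\ref{slope}), Lemma \ref{slice} applies to the forms $-\tau$, $-f$ with $k=0$ and ${\ve y}=\lambda{\ve g}$. So the maximum of $\tau$ on $Q_0$ is attained at an integer point, which must be ${\ve0}$. By scaling, $\tau({\ve x})\le0$ for all nonnegative ${\ve x}\in L_S$ with $f({\ve x})=0$. Now let ${\ve g}'\in L_S$ be a nonnegative generator with $\tau({\ve g}')>0$. If $f({\ve g}')\le0$, then ${\ve x}={\ve g}'-f({\ve g}'){\ve g}$ would violate what we have just shown. Hence
\begin{equation}\label{dominates}
f({\ve g}')\ge1\ge\tau({\ve g}')\,.
\end{equation}

Next, decompose ${\ve u}-\lambda{\ve g}$, discard the terms on which $\tau\le0$, and add $\lambda{\ve g}$. By (\ref{tau}) and (\ref{dominates}), this gives ${\ve u}'\in\ker A$ with $\lambda{\ve g}\le{\ve u}'\le{\ve u}$ and $f({\ve u}')>1-1/\Delta$. As $f(\lambda{\ve g})=\lambda<1$, we may move ${\ve u}'$ towards $\lambda{\ve g}$ and assume in addition that $f({\ve u}')\le1$. This time let
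\[
Q=\{{\ve x}\in K:\lfloor u'_j\rfloor\le x_j\le\lceil u'_j\rceil\mbox{ for }j\notin J\}\,.
\]
The value of $f$ at a vertex of $Q$ is a fraction with denominator at most $\Delta$. Since ${\ve u}'\in Q$, the maximum of $f$ on $Q$ is therefore at least $1$, and $Q_1\ne\emptyset$. The point ${\ve y}={\ve u}'-\lambda{\ve g}$ lies in $Q$ and has $f({\ve y})\le1-\lambda$. By (\ref{slope}) and Lemma \ref{slice}, $Q_1$ contains an integer point. This is a nonzero integer point of $K$, a contradiction.
\qed
\end{proof}

To prove Proposition \ref{core} it remains to find a good piece. We will use the following covering argument. Given a nonempty set $F\subset S$ and $\eta>0$, call ${\ve x}\in\Lambda_F$ {\em short} if $|x_j|\le\eta u_j$ for all $j\in F$. Let $T$ be the real linear span of the short vectors. Call ${\ve y}\in L_S$ {\em central} if
\[
s\eta\,u_j\le y_j\le(1-s\eta)u_j\ \mbox{ for }j\in F,\qquad0\le y_j\le\lceil u_j\rceil\ \mbox{ for }j\notin F\,.
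\]

\begin{lemma}\label{central}
The set $\Lambda_S+T$ contains no central point.
\end{lemma}

\begin{proof}
Write a central point of $\Lambda_S+T$ as a point of $\Lambda_S$ plus a real combination of at most $s$ short vectors, and round the coefficients to the nearest integers. This changes only the coordinates $j\in F$, each by at most $s\eta u_j/2$. The result is a nonzero integer point of $K$.
\qed
\end{proof}

Fix a decomposition
\begin{equation}\label{dec}
{\ve u}=\sum_k\lambda_k{\ve g}_k
\end{equation}
in which the piece $\lambda{\ve g}=\lambda_1{\ve g}_1$ has the largest weight. By (\ref{tau}), this weight is at least $1/(2s)$. By Lemma \ref{large}, the support of ${\ve g}$ has the form $J=B\cup\{o\}$ with $|B|=m$ and
\begin{equation}\label{Blarge}
u_i\ge M^{99}\quad\mbox{for }i\in B\,.
\end{equation}
From now on ${\ve p}_j$ and ${\ve r}_j$ refer to this generator ${\ve g}$ unless another one is indicated. Their entries are at most $2s$ in absolute value. Put $\pi_j=p_{jo}$. Then $\pi_o=1$, $\pi_i=0$ for $i\in B$, and ${\ve r}_j$ agrees with ${\ve e}_j-\pi_j{\ve e}_o$ outside $B$. We distinguish two cases, according to whether the condition
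\begin{equation}\label{cases}
|\pi_l|\ge M^{-40}\quad\mbox{and}\quad u_l|\pi_l|\ge M^{16}
\end{equation}
holds for some index $l$.

\begin{lemma}\label{case1}
If (\ref{cases}) holds for some $l\in S$, then there is a good piece.
\end{lemma}

\begin{proof}
Put $F=\{j:u_j\ge M^{12}\}$, $\eta=2M^{-3}$ and $\kappa=M^{-2}$. Then $s\eta=\kappa/50$ and $B\cup\{l\}\subset F$.

We first remove the coordinates of ${\ve u}$ outside $F$. For $j\in S\setminus F$, the vector ${\ve r}_j-(\pi_j/\pi_l){\ve r}_l$ agrees with ${\ve e}_j-(\pi_j/\pi_l){\ve e}_l$ outside $B$. Its entries in $B$ are at most $2s+4s^2M^{40}\le M^{42}$ in absolute value. Hence
\[
{\ve x}={\ve u}-\sum_{j\in S\setminus F}u_j\Big({\ve r}_j-\frac{\pi_j}{\pi_l}{\ve r}_l\Big)
\]
lies in $L_F$ and has $\tau({\ve x})=\tau({\ve u})$. On $F$ it differs from ${\ve u}$ only in $B\cup\{l\}$. By (\ref{Blarge}) and (\ref{cases}),
\[
|x_i-u_i|\le M^{55}\le\kappa u_i\ \mbox{ for }i\in B,\qquad|x_l-u_l|\le\frac{2s^2M^{12}}{|\pi_l|}\le\kappa u_l\,.
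\]
Thus ${\ve u}'={\ve x}/(1+\kappa)\in L_F$ satisfies $u_j/2\le u'_j\le u_j$ for $j\in F$, and $\tau({\ve u}')\ge1-2\kappa$.

Take a decomposition ${\ve u}'=\sum_k\lambda'_k{\ve g}'_k$ whose first term has the largest weight. Let $I$ index the terms of weight at least $M^{-3}$. Then
\begin{equation}\label{heavy1}
\sum_{k\in I}\lambda'_k\tau({\ve g}'_k)\ge1-3\kappa,\qquad\lambda'_1\tau({\ve g}'_1)\ge\frac1{2s}\,.
\end{equation}

We claim that $T+\R{\ve g}'_k=L_F$ for every $k\in I$. By Lemma \ref{large}, the support $J_k\subset F$ of ${\ve g}'_k$ has $m+1$ elements. Let $\gamma=\gcd({\ve g}'_k)$ and $j\in F\setminus J_k$. Since $\gamma{\ve a}_j\in\Gamma_{J_k}$, we have $\gamma{\ve r}_j({\ve g}'_k)+t{\ve g}'_k\in\Lambda_F$ for some $t\in\R$. Dirichlet's approximation theorem, applied to $t$, gives a vector
\[
\nu\gamma\,{\ve r}_j({\ve g}'_k)+t'{\ve g}'_k\in\Lambda_F\quad\mbox{with }1\le\nu\le M^6,\ |t'|\le M^{-6}\,.
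\]
By (\ref{lambda}) and (\ref{cramer}) we have $\gamma\|{\ve r}_j({\ve g}'_k)\|_\infty\le M^3$, and ${\ve g}'_k\le M^3{\ve u}$. For $i\in F$, the $i$th entry of this vector is therefore at most $M^9+M^{-3}u_i\le\eta u_i$ in absolute value, so the vector is short. These vectors for $j\in F\setminus J_k$, together with ${\ve g}'_k$, span $L_F$. The claim follows.

The point ${\ve u}'/2$ is central, so $T\ne L_F$ by Lemma \ref{central}. Hence $T$ is a rational hyperplane in $L_F$ that contains no ${\ve g}'_k$ with $k\in I$. Let $\phi$ be a linear form on $L_F$ with kernel $T$ and $\phi(\Lambda_F)=\Z$. Then $\phi^{-1}(\Z)=\Lambda_F+T$, and $\phi({\ve g}'_k)$ is a nonzero integer for $k\in I$. Consider the set
\[
Y=\kappa{\ve u}'+(1-2\kappa)\sum_{k\in I}[0,\lambda'_k]\,{\ve g}'_k\,.
\]
Its points satisfy $\kappa u_j/2\le y_j\le(1-\kappa)u_j$ for $j\in F$, and so they are central. By Lemma \ref{central}, the closed interval $\phi(Y)$ contains no integer. Together with (\ref{heavy1}), this shows that its length satisfies
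\begin{equation}\label{length}
1-5\kappa\le(1-2\kappa)\sum_{k\in I}\lambda'_k|\phi({\ve g}'_k)|<1\,.
\end{equation}
Consequently $\sum_{k\in I}\lambda'_k(|\phi({\ve g}'_k)|-\tau({\ve g}'_k))\le6\kappa$, and all summands are nonnegative. In particular, $|\phi({\ve g}'_1)|-\tau({\ve g}'_1)\le12s\kappa<1/3$. Hence $|\phi({\ve g}'_1)|=1$, which implies $\gcd({\ve g}'_1)=1$, and $\tau({\ve g}'_1)\ge2/3$. So $\lambda'_1{\ve g}'_1$ satisfies (a). We may assume that $\phi({\ve g}'_1)=1$.

To verify (b), let $j\in S\setminus J_1$ and ${\ve r}={\ve r}_j({\ve g}'_1)$. As $\Gamma_{J_1}=\Z^m$, there is $\beta\in[-1/2,1/2]$ with ${\ve r}-\beta{\ve g}'_1\in\Lambda_S$. Suppose that $|\beta|>5\kappa$. The interval $\phi(Y)$ lies between two consecutive integers, so by (\ref{length}) some ${\ve y}\in Y$ has $\phi({\ve y})+\beta\in\Z$. Then
\[
{\ve r}+{\ve y}=({\ve r}-\beta{\ve g}'_1)+({\ve y}+\beta{\ve g}'_1)\in\Lambda_S+T\,.
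\]
This point is central, because $|r_i|\le2\le\kappa u_i/4$ for $i\in F$ and ${\ve r}$ agrees with ${\ve e}_j$ outside $F$. This contradicts Lemma \ref{central}. Hence $\lambda'_1{\ve g}'_1$ is good.
\qed
\end{proof}

\begin{lemma}\label{case2}
If (\ref{cases}) holds for no $l\in S$, then the piece $\lambda{\ve g}$ is good.
\end{lemma}

\begin{proof}
Put $F=\{j:u_j\ge M^{56}\}$ and
\[
\eta=2M^{-38},\qquad\kappa=M^{-37},\qquad\epsilon=M^{-20},\qquad\delta=M^{-2}\,.
\]
Again $s\eta=\kappa/50$. By assumption,
\begin{equation}\label{small}
|\pi_j|<M^{-40}\ \mbox{ for }j\in F,\qquad u_j|\pi_j|\le M^{16}\ \mbox{ for }j\in S\setminus F\,.
\end{equation}
In particular $o\notin F$, and $q=g_o=|\det A_B|\le2su_o\le M^{17}$. Since $B\subset F$, the order $N$ of the group $\Z^m/\Gamma_F$ divides $q$.

For $j\in F\setminus B$, the kernel vector $q{\ve r}_j+\pi_j{\ve g}$ is supported on $B\cup\{j\}$ and has $j$th entry $q$, so it is an integer vector. For $i\in F$, its $i$th entry is at most $2sq+2sM^{-40}u_i\le\eta u_i$ in absolute value. These short vectors show that $T=L_F$.

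\smallskip
{\em Step 1: the pieces of ${\ve u}$.} Let $I$ index the terms of (\ref{dec}) of weight at least $\epsilon$, and let $\Pi=\max_{j\in S}|\pi_j|$. Then
\begin{equation}\label{heavy2}
\sum_{k\in I}\lambda_k\tau({\ve g}_k)\ge1-2s\epsilon,\qquad1\le\Pi\le1/\tau({\ve g})\,.
\end{equation}
Let $k\in I$ and $J_k=\supp({\ve g}_k)$. The number $\pi_j$ is a linear function of the vector $({\ve a}_j,\tau({\ve e}_j))$, so $\pi_j=\sum_{i\in J_k}p_{ji}({\ve g}_k)\pi_i$ for all $j$. By (\ref{cramer}),
\[
\Pi\,\tau({\ve g}_k)\le\sum_{i\in J_k}|\pi_i|\,.
\]
The indices in $F$ contribute at most $sM^{-40}$ to this sum. Hence $J_k$ contains an index $j_k\notin F$. This index is unique by Lemma \ref{large}, and therefore
\begin{equation}\label{size}
|\pi_{j_k}|\ge\Pi\,\tau({\ve g}_k)-sM^{-40}\ge\epsilon/2\,.
\end{equation}
The entry $q_k$ of ${\ve g}_k$ at $j_k$ is the index in $\Z^m$ of $\Gamma_{J_k\setminus\{j_k\}}\subset\Gamma_F$. Thus $q_k$ is a positive multiple of $N$. Note that $j_1=o$ and $q_1=q$.

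\smallskip
{\em Step 2: a forbidden interval.} Put $\pi({\ve x})=\sum_{j\in S\setminus F}\pi_jx_j$. Call an integer vector ${\ve x}$ {\em balanced} if it vanishes on $F$, ${\ve0}\le{\ve x}\le\lceil{\ve u}\rceil$ and $A{\ve x}\in\Gamma_F$. Let
\[
Y=\kappa{\ve u}+(1-2\kappa)\sum_{k\in I}[0,\lambda_k]\,{\ve g}_k\,.
\]
We claim that $\pi({\ve x})\notin\pi(Y)$ for every balanced ${\ve x}$. Suppose that $\pi({\ve x})=\pi({\ve y})$ with ${\ve y}\in Y$, and set
\[
{\ve y}'={\ve y}+\sum_{j\in S\setminus F}(x_j-y_j){\ve r}_j\,.
\]
Then $y'_j=x_j$ for $j\notin F\cup\{o\}$. As $\pi({\ve r}_j)=0$ for $j\in S\setminus F$, we have $\pi({\ve y}')=\pi({\ve x})$, and so $y'_o=x_o$ as well. Some point of $\Lambda_S$ also agrees with ${\ve x}$ outside $F$, whence ${\ve y}'\in\Lambda_S+L_F=\Lambda_S+T$. On $F$, the point ${\ve y}'$ differs from ${\ve y}$ only in the coordinates $i\in B$, by at most $2s^2M^{56}\le\kappa u_i/2$. Thus ${\ve y}'$ is central, contrary to Lemma \ref{central}. This proves the claim.

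By (\ref{small}) and (\ref{size}),
\[
\kappa|\pi({\ve u})|\le\frac{\epsilon}{100},\qquad\kappa\sum_{k\in I}|\pi(\lambda_k{\ve g}_k)|\le\frac{\epsilon}{100},\qquad|\pi(\lambda_k{\ve g}_k)|=\lambda_kq_k|\pi_{j_k}|\ge\frac\epsilon2
\]
for $k\in I$. We have $\pi_{j_1}=1$. If some $\pi_{j_k}$ were negative, the interval $\pi(Y)$ would contain $0$, although ${\ve0}$ is balanced. So all $\pi_{j_k}$ are positive, and $\pi(Y)$ contains $[\epsilon/4,\sigma-\epsilon/4]$, where $\sigma=\sum_{k\in I}\lambda_kq_k\pi_{j_k}$. Applying (\ref{size}) and $q_k\ge N$ to the terms with $k\ne1$, and then (\ref{heavy2}), we obtain
\[
\sigma\ge\lambda q+N\Pi\big(1-2s\epsilon-\lambda\tau({\ve g})\big)-Ns^2M^{-40}\,.
\]
Put $\rho=\lambda(q-N\Pi\tau({\ve g}))$, which is nonnegative by (\ref{heavy2}). Since $N\le M^{17}$, we conclude that
\begin{equation}\label{forbidden}
\pi({\ve x})\notin\big[\epsilon/4,\ \Pi(N-\delta)+\rho\big]\quad\mbox{for every balanced }{\ve x}\,.
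\end{equation}

\smallskip
{\em Step 3: condition (a).} Let $V=\{j_k:k\in I\}$. By (\ref{heavy2}),
\[
\sum_{j\in V}u_j\ge\sum_{k\in I}\lambda_kq_k\ge N(1-2s\epsilon)>N-1\,.
\]
So we can choose a sequence $i_1,\dots,i_N$ of elements of $V$ with $i_1=o$, in which each $j$ occurs at most $\lceil u_j\rceil$ times. Consider the classes of ${\ve a}_{i_1},\dots,{\ve a}_{i_N}$ in $\Z^m/\Gamma_F$. A subsequence with sum zero and $t\ge1$ terms gives a balanced vector ${\ve x}$ with $\epsilon/2\le\pi({\ve x})\le t\Pi$. By (\ref{forbidden}), this forces $t=N$. Lemma \ref{zerosum} now shows that all these classes equal the class of ${\ve a}_o$, that this class generates $\Z^m/\Gamma_F$, and that
\[
\pi_{i_1}+\dots+\pi_{i_N}>\Pi(N-\delta)+\rho\,.
\]
Each summand is at most $\Pi$. Hence $\rho<\Pi\delta$, and each summand exceeds $\Pi(1-\delta)$. As $\pi_{i_1}=1$, we get
\begin{equation}\label{nearone}
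\Pi\le1+2\delta,\qquad|\pi_{i_t}-1|\le2\delta\ \mbox{ for }1\le t\le N\,.
\end{equation}
It follows that $q-N\Pi\tau({\ve g})\le4s\delta<1/10$. Since $N$ divides $q$ and $\Pi\tau({\ve g})\le1$, this gives $q=N$ and $\tau({\ve g})\ge9/(10\Pi)\ge2/3$. Thus $\Gamma_F=\Gamma_B$, and ${\ve a}_o$ generates $\Z^m/\Gamma_B$. Therefore $\Gamma_J=\Z^m$, that is $\gcd({\ve g})=1$. This proves (a).

\smallskip
{\em Step 4: condition (b).} Let $j\in S\setminus J$. The integers $t$ with ${\ve a}_j+t{\ve a}_o\in\Gamma_B$ form a residue class modulo $q$. For each of them, the kernel vector
\[
{\ve r}_j+\frac{\pi_j+t}{q}\,{\ve g}
\]
agrees with ${\ve e}_j+t{\ve e}_o$ outside $B$, and is therefore an integer vector. It suffices to find such a $t$ with $|\pi_j+t|\le5\delta q$.

If $j\in F$, take $t=0$ and use (\ref{small}). If $j$ is one of $i_1,\dots,i_N$, take $t=-1$ and use (\ref{nearone}). For any other $j$, suppose that there is no such $t$. Then some $t$ in the residue class satisfies $5\delta q<\pi_j+t<(1-5\delta)q$. As $|\pi_j|\le1+2\delta$, we have $0\le t\le q=N$. The vector ${\ve x}={\ve e}_j+{\ve e}_{i_1}+\dots+{\ve e}_{i_t}$ is balanced, and (\ref{nearone}) gives $3\delta N<\pi({\ve x})<(1-3\delta)N$. This contradicts (\ref{forbidden}).
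\qed
\end{proof}

Lemmas \ref{case1} and \ref{case2} contradict Lemma \ref{nogood}. Proposition \ref{core} is proved.

\medskip
We now turn to the polyhedron $P(A,{\ve b})$. From here on, $B$ denotes a basis of the vertex ${\ve v}$, so that $A_B$ is nonsingular and $v_j=0$ for $j\notin B$. As in \cite{KX}, call ${\ve z}\in P(A,{\ve b})\cap\Z^n$ {\em minimal} if no other point ${\ve z}'\in P(A,{\ve b})\cap\Z^n$ satisfies $z'_j\le z_j$ for all $j\notin B$.

\begin{lemma}\label{minimal}
Let ${\ve z}$ be minimal, with at most $s-m$ nonzero entries outside $B$. Then ${\ve z}-{\ve v}\in s\,\C(A)$. If $w(A)\ge(100s)^{100}$, then (\ref{inclusion}) holds.
\end{lemma}

\begin{proof}
Let $D$ be the diagonal matrix whose $j$th diagonal entry is $1$ if $z_j\ge v_j$ and $-1$ otherwise. Put ${\ve u}=D({\ve z}-{\ve v})$. Let ${\ve x}\in\Z^n$ satisfy $AD{\ve x}={\ve0}$ and ${\ve0}\le{\ve x}\le\lceil{\ve u}\rceil$. Then ${\ve z}'={\ve z}-D{\ve x}$ satisfies $z'_j\ge\min\{z_j,\lfloor v_j\rfloor\}\ge0$ for all $j$, and $z'_j\le z_j$ for $j\notin B$. Hence ${\ve x}={\ve0}$, and Proposition \ref{core} applies to $AD$ and ${\ve u}$. It remains to note that $AD$ has the same parameters $w$ and $\Delta$ as $A$, and that $\C(AD)=D\,\C(A)$.
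\qed
\end{proof}

The next lemma removes the dependence on $n$. Its proof adapts the method that Aliev et al.\ \cite{ACHW} used for corner polyhedra; see also \cite{AAJO}.

\begin{lemma}\label{sparse}
There is ${\ve z}\in P(A,{\ve b})\cap\Z^n$ that has at most $99m$ nonzero entries outside $B$ or satisfies $\|{\ve z}-{\ve v}\|_1\le\Delta/4+2m$.
\end{lemma}

\begin{proof}
Take any ${\ve z}^0\in P(A,{\ve b})\cap\Z^n$. Put $\omega_j=1$ if $z^0_j\ge v_j$ and $\omega_j=-1$ otherwise. The set
\[
R=\{{\ve x}\in P(A,{\ve b}):x_j\ge\lfloor v_j\rfloor\mbox{ if }\omega_j=1,\ x_j\le\lceil v_j\rceil\mbox{ if }\omega_j=-1\}
\]
contains ${\ve v}$ and ${\ve z}^0$. On $R$, the terms $\omega_j(x_j-v_j)$ exceed $-1$, and they are nonnegative for $j\notin B$. Hence ${\ve\omega}^T{\ve x}$ has a finite nonempty set of minimisers on $R\cap\Z^n$. Let ${\ve z}$ be a vertex of their convex hull and put $t={\ve\omega}^T({\ve z}-{\ve v})$. Then $\|{\ve z}-{\ve v}\|_1\le t+2m$.

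Assume that $t>0$ and that ${\ve z}$ has $k>99m$ nonzero entries outside $B$. We will show that $t\le\Delta/4$. Restrict all vectors to the $m+k$ coordinates in $I=B\cup\supp({\ve z})$. Let $G$ be the matrix $A_I$ with the additional row ${\ve\omega}^T$. It has rank $m+1$, since $t>0$. Let $D$ be diagonal, with entries $1$ on $B$ and $3/2$ on $I\setminus B$. Consider the origin-symmetric convex set
\[
Z=[-\tfrac12,\tfrac12]({\ve z}-{\ve v})+\big(\ker G\cap D(-1,1)^{m+k}\big)\subset\ker A_I\,.
\]
Suppose that $Z$ contains a nonzero integer point ${\ve x}=\alpha({\ve z}-{\ve v})+{\ve y}$. By symmetry we may take $0\le\alpha\le1/2$. For $j\in B$, the integer $z_j-x_j$ is at distance less than $1$ from a point between $z_j$ and $v_j$. For $j\in I\setminus B$ we have $z_j-x_j>1/2-3/2=-1$. Hence ${\ve z}-{\ve x}\in R$, and ${\ve\omega}^T{\ve x}=\alpha t$ forces $\alpha=0$. But then both ${\ve z}\pm{\ve x}$ are minimisers, contrary to the choice of ${\ve z}$.

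Minkowski's convex body theorem now gives $\vol_k(Z)\le2^k\sqrt{\det(A_IA_I^T)}$. The Euclidean distance from ${\ve z}-{\ve v}$ to $\ker G$ equals $t\sqrt{\det(A_IA_I^T)/\det(GG^T)}$. Using Lemma \ref{box} and the Cauchy--Binet formula, we obtain
\[
t\,(3/2)^k\le2\sqrt{\det(GD^2G^T)}\le2\,(3/2)^{m+1}\,2^{(m+k)/2}(m+1)\Delta\,.
\]
Thus $t\le3(m+1)(9/2)^{m/2}(8/9)^{k/2}\Delta\le\Delta/4$.
\qed
\end{proof}

Take the point ${\ve z}$ of Lemma \ref{sparse}. In the first alternative, replace it by a minimal point whose entries outside $B$ are no larger, and apply Lemma \ref{minimal} with $s=100m$. In the second alternative, (\ref{l1}) gives ${\ve z}-{\ve v}\in(1/4+2m/\Delta)\C(A)$. Under the assumption (\ref{wide}) we have $\Delta\ge w(A)\ge8m$, so both alternatives yield (\ref{inclusion}). This proves part (i). Without the assumption (\ref{wide}), both alternatives yield a feasible integer point with
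\begin{equation}\label{crude}
{\ve z}-{\ve v}\in100m\,\C(A)\,.
\end{equation}

For part (ii), choose the basis $B$ of ${\ve v}$ so that all reduced costs are nonnegative. Among the optimal solutions of (\ref{IP}), finitely many minimise $\sum_{j\notin B}z_j$. Let ${\ve z}$ be a vertex of their convex hull. Then ${\ve z}$ is minimal. We bound the number $k$ of its nonzero entries outside $B$ by the argument of \cite{ADEOW}.

Assume $k\ge1$. Let $I=B\cup\supp({\ve z})$ and let $D$ be diagonal, with entries $1$ on $B$ and $2$ on $I\setminus B$. A nonzero integer point ${\ve x}\in\ker A_I\cap D(-1,1)^{m+k}$ would make both ${\ve z}\pm{\ve x}$ feasible, contrary to the choice of ${\ve z}$. By Minkowski's theorem and Lemma \ref{box},
\[
2^k\le\sqrt{\det(A_ID^2A_I^T)}\le2^m\,2^{(m+k)/2}\Delta\,.
\]
Hence $m+k\le4m+2\log_2\Delta$, which also holds for $k=0$. Lemma \ref{minimal} with $s=m+k$ completes the proof.

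\section{Proof of Theorem \ref{main}}

All generators have $\ell_\infty$-norm at most $\Delta$, so part (i) follows from Theorem \ref{hull} (i). For part (ii) we use one-dimensional polyhedra, as do the lower bounds in \cite{KX}.

\begin{lemma}\label{lower}
Let $A\in\Z^{m\times(m+1)}$ have a primitive generator ${\ve g}$, with $g_i=\Delta$. Then for some ${\ve b}\in\Z^m$ the polyhedron $P(A,{\ve b})$ contains integer points and has a vertex ${\ve v}$ with $v_i=0$, such that all these points have the form ${\ve v}+t{\ve g}$ with $t\ge1-1/\Delta$.
\end{lemma}

\begin{proof}
Put $z_i=\Delta-1$, $z_j=\Delta$ for $j\ne i$, and ${\ve b}=A{\ve z}$. Then ${\ve v}={\ve z}-(1-1/\Delta){\ve g}$ is a vertex with $v_i=0$. The integer solutions of $A{\ve x}={\ve b}$ are the points ${\ve z}+l{\ve g}$ with $l\in\Z$, and $x_i\ge0$ requires $l\ge0$.
\qed
\end{proof}

Consider the $m\times(m+1)$ matrix with rows $k{\ve e}_i^T+{\ve e}_{i+1}^T$, $1\le i\le m$. Its generators are $\pm(1,-k,\dots,(-k)^m)^T$, so $\Delta=k^m$. Its last $m$ columns form a unimodular matrix. Hence every nonzero integer vector in the row space is an integer combination of the rows, and its first nonzero entry is divisible by $k$. This shows that $w=k$.

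Take ${\ve b}$ and ${\ve v}$ from Lemma \ref{lower} with $i=m+1$, and let $A$ be obtained by appending $n-m-1$ copies of the first column. This changes neither $\Delta$ nor $w$. The point $({\ve v},{\ve0})$ is a vertex of $P(A,{\ve b})$ with $x_{m+1}=0$, while every feasible integer point has $x_{m+1}\ge\Delta-1$. Together with part (i), this gives $d(A,{\ve b})=\Delta-1$.

\section{Proof of Theorem \ref{entries}}

Put $W=(10^4m)^{100}$. By multilinearity, the determinant of a $k\times k$ matrix is, in absolute value, at most $h_k$ times the product of the $\ell_\infty$-norms of its rows. Let $\|A\|_\infty\le H$. Applying (\ref{laplace}) to forms with coefficients $\pm1$, we see that every generator satisfies
\begin{equation}\label{hadamard}
\|{\ve g}\|_\infty\le\Delta\le h_mH^m,\qquad\|{\ve g}\|_1\le h_{m+1}H^m\,.
\end{equation}
If $w(A)\ge W$, parts (i) and (ii) therefore follow from Theorem \ref{hull} (i).

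Suppose that $w(A)<W$. Replacing a suitable row of $A$ by an integer vector of $\ell_\infty$-norm less than $W$, we get a matrix $A'$ with the same row space. As $P(A,{\ve b})$ contains an integer point, it equals $P(A',{\ve b}')$ for some ${\ve b}'\in\Z^m$. By (\ref{crude}), every vertex ${\ve v}$ has a feasible integer point ${\ve z}$ with ${\ve z}-{\ve v}\in100m\,\C(A')$. Expansion along the new row gives $\Delta(A')\le mW\Delta_{m-1}(A)$, which proves (i). The generators of $A'$ satisfy (\ref{hadamard}) with $H^m$ replaced by $WH^{m-1}$. Since $100mW\le H/2$, part (ii) follows.

For part (iii), let $X$ be an $m\times(m+1)$ matrix of rank $m$ with entries $\pm1$, and let ${\ve g}_X$ be a generator of $X$. By the Smith normal form, $X=U(D,{\ve0})V$ with $U$, $V$ unimodular and $D$ diagonal. Put $X'=U({\ve0},I_m)V$, $t=\lfloor H\rfloor-\|X'\|_\infty$ and $A=tX+X'$. For large $H$ we have $\|A\|_\infty\le H$.

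The last $m$ columns of $(tD,{\ve0})+({\ve0},I_m)$ form a triangular matrix with unit diagonal. Hence the generators $\pm{\ve g}$ of $A$ are primitive. Moreover, ${\ve g}=H^m{\ve g}_X+O(H^{m-1})$. By Lemma \ref{lower}, for some ${\ve b}$ a vertex of $P(A,{\ve b})$ has distance at least
\[
\Big(1-\frac1\Delta\Big)\|{\ve g}\|=\|{\ve g}_X\|H^m+O(H^{m-1})
\]
from all feasible integer points, in either of the two norms. If $X$ contains an $m\times m$ submatrix with determinant $h_m$, then $\|{\ve g}_X\|_\infty=h_m$. If $X$ consists of $m$ rows of a $\pm1$ matrix of order $m+1$ with determinant $h_{m+1}$, then $\|{\ve g}_X\|_1=h_{m+1}$ by (\ref{laplace}). This proves (iii).

\section{Proof of Corollary \ref{typical}}

By Theorem \ref{main}, the row space of each matrix counted by $E(H)$ contains a nonzero ${\ve y}\in\Z^n$ with $\|{\ve y}\|_\infty<(10^4m)^{100}$. The number of such ${\ve y}$ does not depend on $H$. Some row of the matrix lies in the span of ${\ve y}$ and the other $m-1$ rows. A subspace of dimension at most $m$ contains at most $(2H+1)^m$ integer points of $[-H,H]^n$. Hence $E(H)=O((2H+1)^{(m-1)n+m})$, as required.

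\section{Proof of Corollary \ref{gap}}

Apply Theorem \ref{hull} (i) to an optimal vertex ${\ve v}$ of the linear relaxation of (\ref{IP}). The two optimal values differ by at most ${\ve c}^T({\ve z}-{\ve v})$. Now (\ref{inclusion}) gives the first inequality, and $\|{\ve g}_J\|_\infty\le\Delta$ gives the second. For $A$ and ${\ve b}$ from the proof of Theorem \ref{main} (ii) and ${\ve c}={\ve e}_{m+1}$, the linear relaxation has optimal value $0$, while (\ref{IP}) has optimal value at least $\Delta-1$. So equality holds throughout.

\end{document}
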